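# Who Follows Whom: How Much Conformity Can Community-based Moderation Undo?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crowd-sourced moderation infers the helpfulness of notes from users who watch one another. Alimohammadi, Huang, Borgs and Chayes showed that conformity biases matrix factorization, and proposed a residual-based reweighting whose guarantee assumes truthful reports. We ask how well any estimator can do when each user mixes a private signal with an unknown weighted average of the posted ratings. We use their latent-factor model, with real-valued ratings and independent sub-Gaussian note parameters and noise. Suppose $N$ notes are each rated by the same panel of order $N$ users. Under any fixed positive bound on conformity, the minimax mean squared error has order $\sqrt{\log N/N}$, against $1/N$ for truthful reports. Consistent recovery over all networks is possible exactly when the guaranteed weight on private signals is much larger than $N^{-1/2}$. The lower bound needs only a minority that follows hidden members of a truthful majority. A new second stage attains it, whereas unpenalized factorization with any residual-based weights has non-vanishing worst-case error. If the platform knows each user's ideological camp, within-camp conformity of arbitrary strength can still be undone at rate $\sqrt{\log N/N}$. For bounded conformity, the same rate holds when ratings are posted at random with constant probability.

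---

Community Notes chooses which annotations to display by fitting a latent-factor model to users' ratings. The fit relies on individual errors averaging out, but users who are rewarded for agreement have a reason to copy one another. Alimohammadi, Huang, Borgs and Chayes [1] report that minority users drifted toward the majority after X introduced such rewards. They prove that conformity biases estimated helpfulness. They also prove that inverse residual variance is the best way to weight users when reports are truthful.

These results concern particular estimators, and the positive ones assume that nobody conforms. A basic question remains: **once users conform, how much can any method recover?** If the anticipated consensus is an arbitrary hidden quantity, the reports reveal only a mixture of it and the truth. We study a concrete forecast that [1] offers as an example, an average of visible ratings. Each user may weight the others in her own way. The platform knows none of these weights and has no ground truth.

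A second question then arises: **does it matter whom users conform to?** It does. Sufficiently strong conformity across ideological camps makes recovery impossible. When the camps are known, conformity within them costs no more at arbitrary strength than at moderate strength.

Let $\gamma$ bound the ratio between the weight a user puts on the posted ratings and the weight she puts on her private signal. The table gives our results for complete real-valued ratings by $U\asymp N$ users, under Assumption 1 below, with $\delta>0$ fixed.

| Behavior | Estimator | Order of worst-case squared error |
|---|---|---|
| Truthful | best possible | $1/N$ |
| Fixed $\gamma>0$ | unpenalized, any residual-based weights | at least a constant |
| $\delta\le\gamma\le N^{1/2-\delta}$ | best possible | $\gamma\sqrt{\log N/N}$ |
| $\gamma\ge\sqrt N$ | best possible | $1$ |
| Unbounded within known camps, none across | best possible | $\sqrt{\log N/N}$ |

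The paper makes three contributions. (1) We prove a lower bound for all estimators and match it with a two-stage procedure. (2) We show that reweighting users by their residuals cannot remove the error. (3) We show that, given the camps, a procedure built on randomly selected dissenters needs a bound only on cross-camp conformity.

### Related Work

Several papers have analyzed Community Notes since [1]. Goyal, Arora and Goel [2] add a quality sensitivity for each rater, and observe that inverse-variance weights favor predictable partisans. Selvam et al. [3] study coordinated attacks. Gamba, Ha, Romero and Schoenebeck show that helpfulness is identified only once a neutral viewpoint is fixed [4], and analyze users who imitate another ideology [5]. Here that viewpoint is fixed by the independence of helpfulness and slant, which [1] also assumes. For truthful noiseless ratings with uncorrelated helpfulness and slant, [4, Corollary 14] shows that penalizing the intercepts heavily selects the neutral viewpoint. Our estimators extend this minimum-norm idea. To our knowledge, no earlier work gives minimax bounds for helpfulness when users pass their errors to one another.

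Our reporting rule is the Friedkin–Johnsen equilibrium [6]. The effect of influential agents on the accuracy of a crowd is studied in [7, 8]. Das et al. [9] debias opinions using knowledge of the network, and Madirolas and de Polavieja [10] use answers given before and after social exposure. We observe neither.

Minimizing output variance to cancel interference goes back to Capon [11], and $\ell_1$-constrained versions appear in portfolio selection [12]. The rate in Theorem 1 is the known rate of convex aggregation and of regression over an $\ell_1$ ball [13–15]. We use the standard tools of that literature: Maurey's sampling argument, Fano's inequality and an offset inequality [16]. What is new in Theorem 1 is that undoing an unknown network is exactly as hard as this regression problem.

Theorem 4 needs a further idea, because no $\ell_1$ bound is available. Chandrasekaran and Jordan [17] showed that vertex-transitive polytopes with few vertices have narrow tangent cones, since their normal cones have equal volume. We adapt their argument to a random sequence of points from an arbitrary configuration.

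## Aggregation in Community Notes

Let $a_{un}$ be the rating of note $n$ by user $u$, and let $A=(a_{un})$. The platform fits $a_{un}\approx\mu+h_u+i_n+f_ug_n$ by least squares and treats the intercept $i_n$ as helpfulness. Until Theorem 5, every user rates every note.

The unpenalized fit then has a closed form. Let $\Pi$ subtract the mean from a vector in $\mathbb R^N$, let $y_u=\Pi(a_{un})_n$, and set
$$\hat i=\frac1U\sum_u y_u .$$
Let $Y$ have rows $y_u-\hat i$. Let $\hat f$ be a leading unit left singular vector of $Y$, and let $\hat g=Y^\top\hat f$. The residual vector of user $u$ is
$$e_u=y_u-\hat i-\hat f_u\hat g .$$
The two-stage method of [1] refits the model with weights proportional to $\|e_u\|^{-2}$.

## Auditing by Residual Covariance: A Different Second Stage

We use the same residuals, but ask how well they predict the fitted intercepts.

**First stage:** Compute $\hat i$, $\hat g$ and the residuals $e_u$.

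**Second stage:** Given a radius $R$, publish the point $\tilde i$ of smallest Euclidean norm in
$$\mathcal K=\Big\{\hat i+t\hat g+\sum_u b_ue_u:\ t\in\mathbb R,\ \|b\|_1\le R\Big\}.\tag{1}$$

Thus $\tilde i$ is what remains of $\hat i$ after a constrained Lasso regression. In the model below, true helpfulness cancels from $\hat g$ and from every residual. Any part of $\hat i$ that they predict beyond chance is therefore error. A widely followed user is exposed in this way, because her noise reappears in the consensus.

## A Behavioral Model of Conformity on a Network

### Model

As in [1], user $u$ privately observes
$$r^\star_{un}=\mu+h_u+i_n+f_ug_n+\epsilon_{un}.$$
Fix $s\in(0,1/3]$. Constants depend only on $s$ unless we say otherwise.

**Assumption 1.**

1. $U,N\ge2$ and $N\ge\log U$.
2. The numbers $\mu,h_u,f_u$ are deterministic, with $|h_u|,|f_u|\le1$ and $U^{-1}\sum_u(f_u-\bar f)^2\ge s^2$.
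3. The variables $i_n,g_n,\epsilon_{un}$ are independent. Each such variable $X$ satisfies $\mathbb Ee^{tX}\le e^{t^2/2}$ for all real $t$, and $\mathbb Eg_n^2\ge s^2$.

Noise variances may differ between users. Unlike [1], we do not assume that the mean user factor is known.

#### Modeling whom users follow

The quadratic utility of [1] leads a user to report a convex combination of her signal and the consensus she anticipates. We take the latter to be a weighted average of ratings:
$$a_{un}=\rho_ur^\star_{un}+(1-\rho_u)m_{un},\qquad m_{un}=\sum_vB_{uv}a_{vn}.\tag{2}$$
Here $\rho_u\in(0,1]$, and $B$ is any row-stochastic matrix. Both are the same for all notes. An acyclic network describes users who read earlier ratings. With cycles, (2) describes an equilibrium, which exists and is unique.

Define the *conformity* of $u$ as $\gamma_u=(1-\rho_u)/\rho_u$. The *risk* of an estimator is $N^{-1}\mathbb E\|\tilde i-i\|^2$. Let $\mathcal R(\gamma)$ be the smallest worst-case risk over all models satisfying Assumption 1 and $\max_u\gamma_u\le\gamma$. Estimators may be randomized and may depend on $\gamma$ and $s$.

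### Results

Proofs are in Appendix B.

#### The minimax rate

Define
$$\psi(\gamma)=\max_{k\in\{1,\dots,U\}}\min\Big\{1,\ \frac{\gamma^2}k,\ \frac{k\log(eU/k)}N\Big\}.$$
For $\gamma>0$, Lemma B.2 gives
$$\psi(\gamma)\asymp\min\Bigg\{1,\ \gamma^2,\ \gamma\sqrt{\frac{\log\big(e+U/(\gamma\sqrt N)\big)}N},\ \frac UN\Bigg\}.\tag{3}$$

**Theorem 1.** *Under Assumption 1, with complete ratings, for every $\gamma\ge0$,*
$$c\Big(\frac1U+\psi(\gamma)\Big)\le\mathcal R(\gamma)\le C\Big(\frac1U+\frac1N+\psi(\gamma)\Big).$$
*The estimator (1) attains the upper bound with $R=C_0\gamma$, for a suitable constant $C_0$. The lower bound holds even if the majority is truthful, the minority follows only majority users, and the estimator is told $\mu,h,f,\rho$ and the laws of all latent variables.*

The two bounds match whenever $U=O(N)$ or $\gamma\ge N^{-1/2}$. Substituting (3) gives three thresholds.

**Corollary 2.** *In the setting of Theorem 1, let $U,N\to\infty$.*

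1. *If $U\asymp N$, then $\mathcal R(\gamma)=O(1/N)$ if and only if $\gamma=O(N^{-1/2})$.*
2. *If $U\asymp N$, then $\mathcal R(\gamma)\to0$ if and only if $\gamma=o(N^{1/2})$.*
3. *For fixed $\gamma>0$, $\mathcal R(\gamma)=O(1/U)$ if and only if $N=\Omega(U^2)$.*

In the regime $U\asymp N$ of [1], no method can therefore keep the truthful rate under a fixed positive amount of conformity.

In the hard example, the minority follows $k$ hidden leaders in the majority. The leaders' average noise enters every minority rating in the same way, so it looks like part of the minority's own view of the note. This causes squared error of order $\gamma^2/k$. The only trace of a leader is a correlation of order $\gamma/k$, and finding the leaders from such traces requires $N\gamma^2/k^2\gtrsim\log(eU/k)$. The worst choice of $k$ gives $\psi$.

#### Residual-based weights

Call an estimator *shift-equivariant* if $\tilde i(A+\mathbf 1d^\top)=\tilde i(A)+\Pi d$ for all $d\in\mathbb R^N$. Adding $d_n$ to every rating of note $n$ changes neither the residuals nor the fitted factors. The class therefore includes unpenalized factorization, with centered intercepts, under any weights computed from these quantities. It also allows iterated reweighting and subtracting a known multiple of $\hat g$. In particular, it contains the two-stage estimator of [1] with its ridge penalties set to zero.

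**Theorem 3.** *For every shift-equivariant estimator from complete ratings, some model satisfying Assumption 1 and $\max_u\gamma_u\le\gamma$ gives risk at least*
$$\frac14\Big(\frac{\gamma}{1+\gamma}\Big)^2 .$$

In this example everyone follows one user. The normalized inverse-variance weights are then exactly what they would be under truthful reporting.

#### Conformity within and across camps

Suppose the platform knows a partition of the users into camps $C_+$ and $C_-$, each of size at least $sU$, with $f_u\ge0$ on $C_+$ and $f_u\le0$ on $C_-$. Such labels might come from an earlier period, as the minority labels in [1] do. For a user $u$ in camp $C$, define her *cross-camp conformity* as
$$\gamma_u^\times=\gamma_u\sum_{v\notin C}B_{uv}.$$

**Theorem 4.** *Under Assumption 1, with complete ratings and known camps, suppose only that $\max_u\gamma_u^\times\le\gamma$. The minimax risk over this class lies between*
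$$c\Big(\frac1U+\psi(1+\gamma)\Big)\qquad\text{and}\qquad C\Big(\frac1U+(1+\gamma)\sqrt{\frac{\log U}N}\Big).$$
*The upper bound is attained by a randomized convex program of polynomial size. If instead $f\equiv0$, risk $C(1/U+\sqrt{\log U/N})$ is attainable without labels, uniformly over all networks and all $\rho_u>0$.*

The bounds match when $U\asymp N$ and $\gamma\le N^{1/2-\delta}$ for fixed $\delta>0$. They do not depend on within-camp conformity. For example, take $\gamma=0$ and $\rho_u=e^{-N}$. The platform still recovers helpfulness at rate $\sqrt{\log N/N}$, without estimating $B$ or $\rho$.

The reason is geometric. A user's private signal is found by moving from her rating vector directly away from those she follows. For a user at a sharp corner of her camp's cloud of rating vectors, the set of such directions is small. A random projection finds such users, and about $\sqrt N$ of them per camp suffice.

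#### Missing ratings

Now let each user rate each note independently with probability $p$, independently of all other variables. Let $\Omega_n$ be the set of raters of note $n$. For $u\in\Omega_n$, replace the forecast in (2) by
$$m_{un}=\frac{\sum_{v\in\Omega_n}B_{uv}a_{vn}}{\sum_{v\in\Omega_n}B_{uv}}.$$
If the denominator is zero, put $m_{un}=a_{un}$, so that $u$ reports truthfully.

**Theorem 5.** *Fix $p\in(0,1]$ and $\delta\in(0,1/2)$. Under Assumption 1, let $U\asymp N\to\infty$ and $\delta\le\gamma\le N^{1/2-\delta}$. The minimax risk over models with $\max_u\gamma_u\le\gamma$ has order*
$$\gamma\sqrt{\log N/N}.$$
*The constants depend on $s,p,\delta$ and the bounds on $U/N$.*

## Conclusion

When users conform to one another's posted ratings, their private signals can be partly recovered from the rating matrix. The information needed lies in the covariance between residuals and the consensus, which audits of residual size do not use. In our model, recovery under a fixed amount of conformity is polynomially slower than under truthful reporting. With known camps and complete ratings, it becomes impossible only through strong conformity across camps, the direction of drift reported in [1].

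## A. Guide to the Appendix

Section B.1 collects notation and two lemmas. Sections B.2 and B.3 prove the two halves of Theorem 1. Sections B.4–B.6 prove Theorems 3–5, and Section B.7 discusses the scope of the results.

## B. Theory Appendix

### B.1 Notation and Preliminaries

With $D=\operatorname{diag}(\rho_u)$, equation (2) has the unique solution $A=G\,(r^\star_{un})$, where $G=\sum_{j\ge0}((I-D)B)^jD$. This matrix is nonnegative and satisfies $G\mathbf 1=\mathbf 1$. Put
$$\theta=\Pi i,\qquad z_u=\Pi(f_ug+\epsilon_u),\qquad x_u=\theta+z_u,\qquad \zeta=\max_u\|z_u\|.$$
Thus $x_u$ is the centered private signal of $u$, and
$$y_u=\theta+\sum_vG_{uv}z_v,\qquad x_u=y_u+\gamma_u\sum_vB_{uv}(y_u-y_v).\tag{4}$$
It follows that $\|y_u-y_v\|\le2\zeta$ and $\|x_u-y_u\|\le2\zeta\min\{1,\gamma_u\}$. It also follows that **the differences $y_u-y_v$ are jointly independent of $i$.**

Let $\Xi=(\epsilon_{un})$. Write $\mathsf w(T)=\mathbb E\sup_{t\in T}\langle\xi,t\rangle$ for the Gaussian width of $T$, where $\xi$ is standard normal. We use four standard facts.

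**(F1)** Let $X_1,\dots,X_J$ be vectors, each with independent coordinates satisfying the moment bound in Assumption 1. Let $P_j$ be orthogonal projections of rank at most $r$. Writing $e^{\|x\|^2/4}=\mathbb E_\xi e^{\langle\xi,x\rangle/\sqrt2}$ gives $\mathbb Ee^{\|P_jX_j\|^2/4}\le2^{r/2}$. Hence
$$\mathbb E\max_j\|P_jX_j\|^2\le2r+4\log J.$$

**(F2)** With probability at least $1-Ce^{-cN}$,
$$\zeta\le5\sqrt N,\qquad\|\Xi\|_{\rm op}\le C(\sqrt U+\sqrt N),\qquad\|\Pi g\|\ge s\sqrt N/2 .$$
For the first bound, (F1) gives $\mathbb Ee^{\zeta^2/8}\le U2^{N/2}\le e^{2N}$, which also gives $\mathbb E\zeta^4\le CN^2$. The second is [18, Theorem 4.4.5]. The third follows from Bernstein's inequality for $\|g\|^2$ and the sub-Gaussian tail of $\bar g$.

**(F3)** For a fixed bounded set $T$ and orthogonal projection $P$, $\mathbb E\sup_{t\in T}\langle i,Pt\rangle\le C\mathsf w(T)$. This is Talagrand's comparison inequality [18, Corollary 8.6.3].

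**(F4)** If $F$ is 1-Lipschitz and $t\ge0$, then $\Pr(F(\xi)\le\mathbb EF(\xi)-t)\le e^{-t^2/2}$ [19, Theorem 5.6].

Our estimators are centered, so $\|\tilde i-i\|^2=\|\tilde i-\theta\|^2+N\bar i^{\,2}$. The last term contributes at most $1/N$ to the risk. In B.2 and B.5 we also have $\|\tilde i\|\le\|\hat i\|\le\|i\|+\zeta$. There the risk is always $O(1)$, and by Cauchy–Schwarz the failure of (F2) contributes $O(1/N)$.

For a set $\mathcal D\subset\mathbb R^N$, define
$$\Delta(\mathcal D)=\sup_{d\in\mathcal D}\big(4\langle i,d\rangle-\|d\|^2\big).$$
For a subspace $V$ with projection $P_V$, we have $\Delta(V)=4\|P_Vi\|^2$.

**Lemma B.1.** *Let $\tilde i$ be the minimum-norm point of a closed convex set $\mathcal K\subset\mathbf 1^\perp$. For every $y^*\in\mathcal K$,*
$$\|\tilde i-\theta\|^2\le6\|y^*-\theta\|^2+2\Delta(\mathcal K-\mathcal K).$$

*Proof.* Let $d=y^*-\tilde i$. Optimality gives $\langle\tilde i,d\rangle\ge0$. Since $d\perp\mathbf 1$,
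$$\|d\|^2\le\langle y^*,d\rangle\le\langle i,d\rangle+\tfrac12\|y^*-\theta\|^2+\tfrac12\|d\|^2 .$$
Rearranging gives $\|d\|^2\le2\|y^*-\theta\|^2+4\langle i,d\rangle-\|d\|^2$. Now use $\|\tilde i-\theta\|^2\le2\|y^*-\theta\|^2+2\|d\|^2$. ∎

**Lemma B.2.** *Let $t_k=k\log(eU/k)/N$. Then (3) holds, and*
$$\min\Big\{1,\ \gamma^2,\ \frac UN,\ \min_{k\in\{1,\dots,U\}}\Big(\frac{\gamma^2}k+t_k\Big)\Big\}\le C\psi(\gamma).$$

*Proof.* Assume $\gamma>0$ and put $x=\gamma\sqrt N$. On $[1,U]$, the function $t_k$ increases and $t_k/k$ decreases.

If $x^2\le\log(eU)$, then $\psi=\min\{1,\gamma^2\}$, and the last two terms of (3) are at least $c\gamma^2$. If $x\ge U$, then $\psi=\min\{1,U/N\}$, and the middle two terms are at least $U/N$. Both claims follow in these cases.

Otherwise $\gamma^2/\kappa=t_\kappa$ for some real $\kappa\in(1,U)$. The common value is
$$v=\gamma\sqrt{\log(eU/\kappa)/N}\le\min\{\gamma^2,U/N\}.$$
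For $k=\lceil\kappa\rceil$, both $\gamma^2/k$ and $t_k$ lie in $[v/2,2v]$. This proves the displayed inequality and shows that $\psi\asymp\min\{1,v\}$. Finally, $U/x=(U/\kappa)/\sqrt{\log(eU/\kappa)}$, so $\log(eU/\kappa)\asymp\log(e+U/x)$. ∎

### B.2 The Second Stage (Proof of the Upper Bound in Theorem 1)

Since the risk is $O(1)$, we may assume that $\min\{U,N\}$ exceeds a large constant.

**An accurate point of $\mathcal K$.** Work on the event (F2). Let $q\perp\mathbf 1$ be a unit vector in $\mathbb R^U$ with $|\langle q,f\rangle|\ge s\sqrt U/2$. Put $\beta=-\bar f/\langle q,f\rangle$ and $\alpha=U^{-1}\mathbf 1+\beta q$. Then
$$\sum_u\alpha_u=1,\qquad\sum_u\alpha_uf_u=0,\qquad\|\alpha\|\le\frac3{s\sqrt U},\qquad\|\alpha\|_1\le\frac3s.\tag{5}$$
The vector $y^*=\sum_u\alpha_ux_u$ equals $\theta+\Pi\Xi^\top\alpha$, so
$$N^{-1}\|y^*-\theta\|^2\le C(1/U+1/N).\tag{6}$$
This holds even if $q$ depends on the data. By (4),
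$$y^*=\hat i+\beta Y^\top q+Y^\top b\qquad\text{for some }b\text{ with }\|b\|_1\le6\gamma/s .$$
For every $b$ we have $Y^\top b=\langle b,\hat f\rangle\hat g+\sum_ub_ue_u$. Set $\gamma_0=s^2/160$, $C_0=(6+2/\gamma_0)/s$ and $f^c=f-\bar f\mathbf 1$. We now choose $q$ so that $y^*\in\mathcal K$.

If $\gamma\ge\gamma_0$, take $q=f^c/\|f^c\|$. Then $\|\beta q+b\|_1\le(2+6\gamma)/s\le C_0\gamma$.

If $\gamma<\gamma_0$, take $q=\hat f$, so that $Y^\top q=\hat g$. To see that this choice is allowed, write $Y=f^c(\Pi g)^\top+Y'$. The first term has operator norm $\sigma\ge s^2\sqrt{UN}/2$, while
$$\|Y'\|_{\rm op}\le\|\Xi\|_{\rm op}+2\gamma\zeta\sqrt U\le\sigma/4 .$$
Therefore
$$\frac{3\sigma}4\le\|Y^\top\hat f\|\le\sigma\frac{|\langle\hat f,f^c\rangle|}{\|f^c\|}+\frac\sigma4 .$$
Also $\hat f\perp\mathbf 1$, because $Y\ne0$ and $\mathbf 1^\top Y=0$. Hence $|\langle\hat f,f\rangle|\ge s\sqrt U/2$.

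**The bound $\gamma^2$.** Let $P$ project onto $\hat g^\perp$. Since $Y\hat g=\|\hat g\|^2\hat f$, we have $e_u=P(y_u-\hat i)$ and $\|e_u\|\le2\zeta$. Both $\tilde i$ and $Py^*$ have the form $P\hat i+\sum_ub_ue_u$ with $\|b\|_1\le R$. Thus
$$\|\tilde i-\theta\|\le4R\zeta+\|y^*-\theta\|+\|(I-P)i\|.$$
The projection $I-P$ has rank at most one and is independent of $i$. The risk is therefore at most $C(\gamma^2+1/U+1/N)$.

**The remaining bounds.** The set $\mathcal D=\mathcal K-\mathcal K$ is independent of $i$. It lies in the row space of $Y$, so (F1) gives $\mathbb E\Delta(\mathcal D)\le CU$.

Next fix $k\le U$ and $d=t\hat g+\sum_ub_ue_u\in\mathcal D$, with $\|b\|_1\le2R$. The sum is the mean of a random vector taking the values $0$ and $\pm2Re_u$. Replace it by an average of $k$ independent copies to obtain $d'$. Over this sampling, $d'$ has mean $d$ and mean squared norm at most $\|d\|^2+16R^2\zeta^2/k$. Hence
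$$\Delta(\mathcal D)\le\max_{|S|=k}\Delta\big(\operatorname{span}\{\hat g,\ e_u:u\in S\}\big)+\frac{16R^2\zeta^2}k .$$
There are at most $(eU/k)^k$ sets $S$, so (F1) gives $\mathbb E\Delta(\mathcal D)\le CN(t_k+\gamma^2/k)$. Lemma B.1, (6) and Lemma B.2 complete the proof. ∎

### B.3 Hidden Leaders (Proof of the Lower Bound in Theorem 1)

We allow missing ratings in the next lemma so that it also applies to Theorem 5. For complete ratings, take $p=1$.

Fix $k$ disjoint blocks of $m\ge16$ users each. Let $L$ contain one user from each block, chosen uniformly and independently. Let the $\epsilon_{un}$ be standard normal. Define $W_n(L)$ as the average of $\epsilon_{vn}$ over $v\in L\cap\Omega_n$, or $0$ if that set is empty.

**Lemma B.3.** *Let $X=Z+\lambda W(L)$, where $Z\sim\mathcal N(0,I_N)$ is independent of $(L,\Xi,\Omega)$. Put $c_1=p^2/1024$ and $\Lambda=\min\{N,k\log m\}$. Suppose $\Lambda\ge1/c_1$ and $N\lambda^2/k\le c_1\Lambda$. Then every estimator $\hat W$ based on $(X,\Xi,\Omega)$ and independent randomness satisfies*
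$$\Pr\big(\|\hat W-W(L)\|^2\ge c_1N/k\big)\ge1/2 .$$

*Proof.* Let $\mathbb P$ be the joint law of $(L,\Xi,\Omega,X)$, and let $\mathbb Q$ be the law obtained by setting $X=Z$. If $K\sim\mathrm{Bin}(k,p)$, then $\mathbb E[K^{-1};K\ge1]\le\mathbb E[2/(K+1)]\le2/(pk)$. Therefore
$$\mathrm{KL}(\mathbb P\|\mathbb Q)=\frac{\lambda^2}2\mathbb E\|W(L)\|^2\le\frac{N\lambda^2}{pk}\le\frac{c_1\Lambda}p .$$

Let $\mathcal S$ be the event $\|\hat W-W(L)\|^2<c_1N/k$. Under $\mathbb Q$, the data are independent of $L$. Take an independent copy $L'$. Jensen's inequality and the triangle inequality give
$$\mathbb Q(\mathcal S)^2\le\Pr\big(\|W(L)-W(L')\|^2<4c_1N/k\big).$$

A union bound gives $\Pr(|L\cap L'|\ge k/2)\le2^km^{-k/2}\le m^{-k/4}$. Condition on sets with $H=|L\setminus L'|>k/2$. Given $\Omega_n$, the difference $W_n(L)-W_n(L')$ is centered normal with variance at least $J_n/k^2$, where $J_n=|(L\setminus L')\cap\Omega_n|$. Since $J_n\le H$ and $\mathbb EJ_n=pH$, we have $\Pr(J_n\ge pH/2)\ge p/2$.

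The squared difference is thus at least $p/(4k)$ with probability at least $p/8$, independently over $n$. By the Chernoff bound, this happens for at least $pN/16$ notes, except with probability $e^{-pN/64}$. When it does, the squared distance is at least $p^2N/(64k)\ge4c_1N/k$. We conclude that $\mathbb Q(\mathcal S)^2\le2e^{-p\Lambda/64}$.

Fano's inequality now gives
$$\mathbb P(\mathcal S)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2}{\log(1/\mathbb Q(\mathcal S))}\le\frac{c_1/p+c_1}{p/128-c_1}<\frac12 .\qquad∎$$

**The instance.** Let $\mu=0$ and $h=0$. Let $f_u=1$ for a majority of $\lfloor2U/3\rfloor$ users, and $f_u=-1$ for the rest. Take all $i_n,g_n,\epsilon_{un}$ standard normal. Assumption 1 holds, and each camp has at least $U/3$ members.

With truthful reports, the posterior variance of $i_n$ is $1/(U+1)$ even when $g$ is revealed. This proves the term $c/U$. Since $\psi\le1$, we may now assume that $U$ is large and $\gamma>0$.

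Fix $k\le U/64$, put $m=\lfloor U/(3k)\rfloor$, and place the blocks inside the majority. Majority users are truthful. Each minority user puts equal weight on the members of $L$ and has $\rho_u=\rho=1/(1+\sqrt2\lambda)$, where $0<\lambda\le\gamma/\sqrt2$.

The vectors $\eta=(i+g)/\sqrt2$ and $Z=(i-g)/\sqrt2$ are independent and standard normal. A minority user's forecast is $\sqrt2\eta_n+W_n(L)$. With $X=Z+\lambda W(L)$, equation (2) becomes
$$a_{un}=\begin{cases}\sqrt2\,\eta_n+\epsilon_{un},&f_u=1,\\[2pt] \sqrt2\big(\rho X_n+(1-\rho)\eta_n\big)+\rho\,\epsilon_{un},&f_u=-1.\end{cases}\tag{7}$$
The ratings are thus a fixed function of $(X,\Xi)$ and the independent vector $\eta$. Moreover, $i=(\eta+X-\lambda W(L))/\sqrt2$. Any estimator $\tilde i$ yields $\hat W=(\eta+X-\sqrt2\,\tilde i)/\lambda$, and
$$\|\tilde i-i\|^2=\frac{\lambda^2}2\|\hat W-W(L)\|^2.\tag{8}$$

Choose $\lambda$ so that
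$$\frac{\lambda^2}k=\min\Big\{\frac{\gamma^2}{2k},\ \frac{c_1\Lambda}N\Big\}.$$
We have $\log m\asymp\log(eU/k)$ and $\Lambda\ge c\log U$, so Lemma B.3 applies. By (8), the risk averaged over $L$ is at least
$$\frac{c_1\lambda^2}{4k}\ge c\min\Big\{1,\frac{\gamma^2}k,t_k\Big\}.$$
Replacing any $k>U/64$ by $\lfloor U/64\rfloor$ loses at most a constant factor in this minimum. Maximizing over $k$ proves the bound $c\psi(\gamma)$. ∎

### B.4 A Single Leader (Proof of Theorem 3)

Use the Gaussian signals of B.3, and let $A^\star=(r^\star_{un})$ have rows $r_u^\star$. Give every user $\rho_u=\rho=1/(1+\gamma)$, and let $B_{uv}=1$ for all $u$ and one fixed $v$. User $v$ then reports truthfully, so
$$A=\rho A^\star+(1-\rho)\mathbf 1(r_v^\star)^\top.$$
Equivariance gives $\tilde i(A)=\tilde i(\rho A^\star)+(1-\rho)x_v$, and the first term does not depend on $v$. The squared error averaged over $v$ is therefore at least
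$$(1-\rho)^2\,\frac1U\sum_v\|x_v-\bar x\|^2 .$$
Its expectation is at least $(1-\rho)^2(N-1)(1-1/U)\ge(1-\rho)^2N/4$. ∎

### B.5 Selecting Dissenters (Proof of Theorem 4)

Let $k=\min\{\lceil\sqrt N\rceil,|C_+|-1,|C_-|-1\}$. If $k=0$, then $U$ is bounded and the zero estimator suffices. Assume $k\ge1$.

**Selection.** In each camp $C$, fix a user $u_0$. For $j=1,\dots,k$, do the following.

1. Let $V_j=\operatorname{span}\{y_{u_l}-y_{u_0}:l<j\}$, and let $P_j$ project onto $V_j^\perp$.
2. Draw a fresh $\xi_j\sim\mathcal N(0,I_N)$. Choose $u_j\in C\setminus\{u_0,\dots,u_{j-1}\}$ to maximize $|\langle\xi_j,P_j(y_u-y_{u_0})\rangle|$, breaking ties by index.
3. Let $T_j$ be the intersection of the unit ball with the convex cone generated by $\{P_j(y_{u_j}-y_v):v\in C\}$.

**Lemma B.4.** *For any fixed vectors $y_u$ and every $j$, we have $\mathbb E\,\mathsf w(T_j)^2\le2\log(2U)$.*

*Proof.* Condition on the earlier steps. Let $q_u$ be the probability that $u_j=u$, and let $T(u)$ be the resulting set. The function $F_u(\xi)=\sup_{t\in T(u)}\langle\xi,t\rangle$ is nonnegative and 1-Lipschitz, with mean $\mathsf w(T(u))$.

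The score $\langle\xi_j,P_j(y_v-y_{u_0})\rangle$ is zero for $v\in\{u_0,\dots,u_{j-1}\}$. If $u$ is selected, her score is therefore the largest or the smallest in the whole camp. Hence $F_u(\xi_j)=0$ or $F_u(-\xi_j)=0$. By symmetry and (F4),
$$q_u\le2\exp\big(-\mathsf w(T(u))^2/2\big).$$
It follows that
$$\sum_uq_u\mathsf w(T(u))^2\le2\sum_uq_u\log(2/q_u)\le2\log(2U).\qquad∎$$

**The estimator.** Use superscripts $\pm$ for the two camps. Put
$$V=V_k^++V_k^-,\qquad\mathcal H=\operatorname{conv}\{y_u-y_v:u,v\le U\},\qquad r=10(1+\gamma)\sqrt N .$$
Let $\tilde i$ be the minimum-norm point of
$$\mathcal K=\hat i+V+\mathcal M,\qquad\mathcal M=(1+\gamma)\mathcal H+\frac rk\sum_{j=1}^k(T_j^++T_j^-).$$
Sums of sets are Minkowski sums. Finding $\tilde i$ is a second-order cone program of polynomial size. The sets $V$ and $\mathcal M$ depend only on the differences $y_u-y_v$ and the draws $\xi_j$, so they are independent of $i$.

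**An accurate point of $\mathcal K$.** Suppose $\zeta\le5\sqrt N$. For a selected user $u=u_j$ in camp $C$, split (4) as
$$x_u=y_u+d_u+d_u',\qquad d_u=\gamma_u\sum_{v\in C}B_{uv}(y_u-y_v).$$
The cross-camp part $d_u'$ lies in $\gamma\mathcal H$. Although the coefficients of $d_u$ may be arbitrarily large, its norm is bounded:
$$\|d_u\|\le\|x_u-y_u\|+\|d_u'\|\le2(1+\gamma)\zeta\le r .$$
Thus $P_jd_u\in rT_j$ and $(I-P_j)d_u\in V$. Since $y_u-\hat i\in\mathcal H$,
$$x_{u_j}\in\hat i+V+(1+\gamma)\mathcal H+rT_j.\tag{9}$$

Let $\bar x_\pm$ and $\bar f_\pm$ be averages over the $k$ selected users of each camp. Since $\bar f_-\le0\le\bar f_+$, some $\tau\in[0,1]$ satisfies $\tau\bar f_++(1-\tau)\bar f_-=0$. Put $y^*=\tau\bar x_++(1-\tau)\bar x_-$. The sets $\mathcal H$ and $T_j^\pm$ are convex and contain zero, so (9) gives $y^*\in\mathcal K$. The ideological term cancels, and
$$\|y^*-\theta\|^2\le\max_{|S|=k}\Big\|\frac1k\sum_{u\in S}\epsilon_u\Big\|^2 .$$
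By (F1), the right side has expectation at most $2N/k+4\log U$. Taking the maximum accounts for the dependence of the selection on the noise.

**The size of $\mathcal K$.** Splitting each vector along $V$ and $V^\perp$ gives
$$\Delta(\mathcal K-\mathcal K)\le4\|P_Vi\|^2+4\sup_{d\in\mathcal M-\mathcal M}\langle i,(I-P_V)d\rangle .$$
We have $\dim V\le2k$ and $\mathsf w(\mathcal H)\le4\zeta\sqrt{\log U}$. Gaussian width is additive under Minkowski sums, so (F1), (F3) and Lemma B.4 give
$$\mathbb E\Delta(\mathcal K-\mathcal K)\le C\big(k+(1+\gamma)\sqrt{N\log U}\big).$$
By Lemma B.1, the risk is at most
$$C\Big(\frac1k+\frac{k+\log U}N+(1+\gamma)\sqrt{\frac{\log U}N}\Big).$$
The choice of $k$ and $\log U\le N$ give the upper bound. The argument used neither the spread of $f$ nor the disjointness of the camps. When $f\equiv0$, apply it with $C_+=C_-=\{1,\dots,U\}$ and $\gamma=0$.

**The lower bound.** The networks of B.3 lie in the present class, which gives $c(1/U+\psi(\gamma))$.

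Now move the blocks into the minority and keep the majority truthful. Let every minority user, including each leader, weight $L$ equally, with a common $\rho\in[1/2,1)$. There is no cross-camp conformity. Averaging (2) over $L$ shows that the forecast is $\sqrt2Z_n+W_n(L)$. Minority ratings are therefore $\sqrt2X_n+\rho\epsilon_{un}$, where $X=Z+\lambda W(L)$ and $\lambda=(1-\rho)/\sqrt2$.

Identity (8) still holds, and every $\lambda\in(0,1/\sqrt8]$ is available. The argument of B.3 thus gives risk at least $c\psi(1/2)$. Since $\psi(1+\gamma)\le C\max\{\psi(\gamma),\psi(1/2)\}$, the proof is complete. ∎

### B.6 Missing Ratings (Proof of Theorem 5)

Here constants may depend on $p,\delta$ and the bounds on $U/N$.

**Lower bound.** Use the network of B.3 with $\lambda=\gamma/\sqrt2$ and $k=\lceil K_0\gamma\sqrt{N/\log N}\rceil$. For large $N$ we have $m\ge N^{\delta/2}$, and the hypotheses of Lemma B.3 hold if $K_0^2\ge1/(c_1\delta)$.

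The posted ratings agree with (7) whenever every note is rated by some leader. This fails with probability at most $N(1-p)^k=o(1)$. Apply the estimator to the ratings defined by (7). By Lemma B.3 and (8), its squared error on the actual ratings is at least $c_1\lambda^2N/(2k)$ with probability at least $1/2-o(1)$. The risk is therefore at least $c\gamma^2/k\asymp\gamma\sqrt{\log N/N}$.

**The estimator.** Let $\omega_{un}$ indicate that $u\in\Omega_n$, and let $\bar a_n$ be the mean posted rating of note $n$. If some note is unrated, output zero. This adds at most $N(1-p)^U$ to the risk. For the rest of the analysis, put $\bar a_n=\mu+i_n$ on unrated notes.

As in B.1, each $a_{un}-\mu-i_n$ is a convex combination of the variables $h_v+f_vg_n+\epsilon_{vn}$, with weights determined by $\Omega_n$. Given $\Omega$, these combinations have bounded sub-Gaussian norm. They are independent across notes and independent of $i$.

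Let $\ell=\lceil2p^{-1}\log N\rceil$. Consider lists $\pi=(u;v_1,\dots,v_l)$ with $1\le l\le\ell$ and distinct $v_j$. Define $\phi_n^\pi=a_{un}-a_{vn}$, where $v$ is the first of $v_1,\dots,v_l$ in $\Omega_n$. Set $\phi_n^\pi=0$ if there is no such user or if $u\notin\Omega_n$. The estimator is the minimum-norm point of
$$\mathcal K=\Pi(\bar a+R\mathcal H),\qquad\mathcal H=\operatorname{conv}\{\pm\phi^\pi\},\qquad R=\frac{3(1+\gamma)}{sp}.$$

**An accurate point of $\mathcal K$.** For a probability vector $\nu$ on users, let $\phi_n^{u,\nu}$ be $a_{un}$ minus the $\nu$-weighted mean of the posted ratings. Set it to zero if either is undefined.

Order the support of $\nu$ by sampling without replacement with probabilities proportional to $\nu$. The first member of $\Omega_n$ in this order has law $\nu$ conditioned on $\Omega_n$. Truncate the order after $\ell$ users, and average $\phi^\pi$ over the sampling to obtain $\bar\phi^{u,\nu}\in\mathcal H$. Truncation matters only when $\ell$ specified users are all absent. By Jensen's inequality,
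$$\mathbb E\|\phi^{u,\nu}-\bar\phi^{u,\nu}\|^2\le CN(1-p)^\ell\le C/N.\tag{10}$$

Take the deterministic $\alpha$ of (5) given by $q=f^c/\|f^c\|$. Define
$$y_n^\circ=\bar a_n+\frac1p\sum_u\alpha_u\omega_{un}(r^\star_{un}-\bar a_n)=\bar a_n+\frac1p\sum_u\alpha_u\big(\phi_n^{u,\rm unif}+\gamma_u\phi_n^{u,B_u}\big),$$
where $B_u$ is row $u$ of $B$. Since $\sum_u\alpha_u=1$ and $\sum_u\alpha_uf_u=0$,
$$y_n^\circ-\mu-i_n-\langle\alpha,h\rangle=\sum_u\alpha_u\Big(\frac{\omega_{un}}p-1\Big)\big(h_u+f_ug_n-(\bar a_n-\mu-i_n)\big)+\sum_u\alpha_u\frac{\omega_{un}}p\epsilon_{un}.$$
The factor $\bar a_n-\mu-i_n$ does not depend on $u$ and has bounded second moment given $\Omega$. The right side thus has second moment at most $C\|\alpha\|^2\le C/U$.

Replace each $\phi^{u,\nu}$ in $y^\circ$ by $\bar\phi^{u,\nu}$ and apply $\Pi$. This gives $y^*\in\mathcal K$, and by (10),
$$\mathbb E\|y^*-\theta\|^2\le C(N/U+R^2/N)\le C .$$

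**The size of $\mathcal K$.** We have $\Delta(\mathcal K-\mathcal K)\le8R\max_\pi|\langle\theta,\phi^\pi\rangle|$. Split $\phi^\pi$ into pieces according to the position $j$ of the first listed user who rated the note. There are at most $U^{j+1}$ possible pieces $\chi$ at position $j$.

Each piece has independent coordinates. A coordinate vanishes outside an event that is determined by $\Omega_n$ and has probability at most $(1-p)^{j-1}$. For small $c$, therefore, $\mathbb Ee^{c\|\chi\|^2}\le\exp(N(1-p)^{j-1})$. Taking the maximum over pieces at position $j$ gives
$$\mathbb E\max_\chi\|\chi\|^2\le C\big(N(1-p)^{j-1}+j\log U\big).$$
The pieces are independent of $i$, so the sub-Gaussian maximal inequality yields
$$\mathbb E\max_\pi|\langle\theta,\phi^\pi\rangle|\le C\sum_{j=1}^\ell\sqrt{j\log U}\,\sqrt{N(1-p)^{j-1}+j\log U}\le C\sqrt{N\log N}.$$
Lemma B.1 now bounds the risk by $C\gamma\sqrt{\log N/N}$. ∎

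### B.7 Discussion of the Results

Like the theory in [1], our analysis concerns real-valued reports. The upper bounds are not proved for ratings rounded to three levels. Theorem 4 in particular may use very small differences between ratings. The lower bounds use Gaussian $i_n$ and $g_n$, whereas [1] assumes they are bounded.

Our forecasts are built from ratings, so they depend on $g_n$ and on other users' noise. The formal bias theorem of [1] instead takes the forecast to be independent of $g_n$, and our recovery results do not cover that case. We also omit its individual forecast noise $\epsilon^m_{un}$. In (2), such noise would replace $\epsilon_{un}$ by $\epsilon_{un}+\gamma_u\epsilon^m_{un}$. If it is independent and sub-Gaussian, this changes the upper bounds for complete ratings only by constants when every $\gamma_u$ is bounded. The guarantee for unbounded within-camp conformity would no longer follow.

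Finally, we take the reporting rule as given. We do not analyze conformity that varies with an unobserved level of controversy, or the incentives that our estimators would create. Two technical questions remain open: whether the rate of Theorem 5 can be attained in polynomial time, and whether Theorem 4 extends to missing ratings or unknown camps.
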